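# The Approximability of Periodic Timetabling with Free and Fixed Activities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Periodic Event Scheduling Problem (PESP) with period $T$, nonnegative weights, and activities that are either free or fixed. We consider a semidefinite strengthening of the time-expanded model, reduced by the shift symmetry of timetables. If its bound on the average slack is $s$, then a randomized rounding, polynomial in $T$ and the network size, yields a timetable with expected average slack
$$O\!\left(T\cdot\frac{\ln(1+\sqrt{s\ln T})}{\ln T}\right).$$
This guarantee is independent of the network size and is tight for the relaxation for all $T\ge2$ and $0<s\le T$. Under the Unique Games Conjecture, improving it by more than a constant factor is NP-hard. In particular, under that conjecture, the approximation threshold for minimizing the weighted tension of such instances with positive lower bounds is $\Theta(T\log\log T/\log T)$.

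## 1 Introduction

A passenger who reaches the platform one minute early waits for one minute. A passenger who arrives one minute late waits for almost a whole period. This asymmetry is built into the Periodic Event Scheduling Problem (PESP) of Serafini and Ukovich (1989), and it makes relaxations of the problem difficult to round.

Much effort has gone into stronger dual bounds. Riedmüller and Lindner (2025) start from the time-expanded model XPESP of Kinder (2008) and introduce a variable for every schedule of a line cycle. Their relaxation cXPESP closes more than half of the integrality gap on their networks with two or three lines, but at most 15% on the Berlin subway network. They suggest making further use of the symmetries of the problem. This raises the question of how good a polynomial-time bound can remain when the network grows and the period does not.

We answer this question up to constant factors for instances in which every activity is free or fixed. They include line networks with prescribed driving and waiting times and unrestricted transfers and turnarounds. The answer is the function
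$$\Phi_T(s)=T\cdot\frac{\ln(1+\sqrt{s\ln T})}{\ln T}.$$
If a timetable with average slack $s$ exists, then one with expected average slack $O(\Phi_T(s))$ can be found from a symmetry-reduced semidefinite version of XPESP. Under the Unique Games Conjecture, it is NP-hard to do better by more than a constant factor.

For $T=2$, this is the familiar square-root law for nearly bipartite graphs. For large periods, the dependence on $s$ becomes logarithmic. An optimum of $T^\beta$, for fixed $0<\beta\le1$, only allows a guarantee of order $\beta T$. Thus average slack $o(T)$ can be guaranteed precisely when the optimum is at most $T^{o(1)}$. For the weighted tension with positive lower bounds, the ratio $(T+1)/2$ of a random timetable can be improved by a factor of order $\log T/\log\log T$, and by no more.

The main new tool is a sampling procedure under which the two ends of an activity either make the same random choice or, with high probability, disagree in a prescribed direction. Disagreements can then be turned into short waits instead of missed connections. The matching lower bound comes from a single directed cycle.

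Section 2 reviews related work and Section 3 fixes notation. Section 4 introduces the model and states the main theorem. We develop the rounding in Section 5, prove the lower bounds in Section 6, and conclude in Section 7.

## 2 Literature Review

An overview of PESP is given by Liebchen (2006). With general bounds, feasibility is NP-complete for every fixed $T\ge3$ (Odijk, 1994). The flip inequalities of Lindner and Liebchen (2020) can be separated in pseudo-polynomial time and describe the split closure (Lindner and Masing, 2025). The cXPESP relaxation implies them on line cycles and is exact for a single line (Riedmüller and Lindner, 2025). We are not aware of an earlier determination of the approximability of PESP as a function of $T$.

For $T=2$, the slack counts violated parity equations. The guarantee $O(\sqrt s)$ is then due to Goemans and Williamson (1995), and the matching hardness to Khot et al. (2007). For larger $T$, semidefinite rounding has been studied for symmetric penalties, namely the number of violated equations (Charikar et al., 2006) and the circular distance (Makarychev and Newman, 2011; Chang and Newman, 2018). One-sided penalties occur in ordering problems, where it is Unique-Games-hard to beat a random ordering (Guruswami et al., 2011).

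Raghavendra (2008) shows that the basic semidefinite relaxation is optimal for every constraint satisfaction problem over a fixed domain, assuming the Unique Games Conjecture of Khot (2002). A generic rounding is given by Raghavendra and Steurer (2009). These results do not determine the quality of the relaxation, which is our task here. A proof of the conjecture has recently been announced (OpenAI, 2026); we keep it as an explicit hypothesis.

Several of our ingredients are known. The Fourier reduction of shift-invariant semidefinite programs appears in Bandeira et al. (2014). Correlated sampling is used for rounding by Kleinberg and Tardos (2002), and its Poisson form is analyzed by Angel and Spinka (2019). Our random choice among logarithmically many time scales is in the spirit of the depth reduction of Valiant (1977).

## 3 The Periodic Event Scheduling Problem

An instance consists of a directed graph $(V,A)$ of $n$ *events* and their *activities*, a period $T\ge2$, integer bounds $l\le u\le l+T-1$, and weights $\omega\ge0$. Loops and parallel activities are allowed. A *timetable* $\pi\in(\mathbb Z/T\mathbb Z)^V$ gives the activity $\alpha=(v,w)$ the *slack*
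$$y_\alpha=(\pi_w-\pi_v-l_\alpha)\bmod T\in\{0,\dots,T-1\}$$
and the *tension* $l_\alpha+y_\alpha$. It is feasible if $y\le u-l$.

**Definition 3.1.** An activity is *free* if $u_\alpha-l_\alpha=T-1$ and *fixed* if $u_\alpha=l_\alpha$. Let $W>0$ be the total weight of the free activities. The *average slack* of a timetable is $\omega^\top y/W$, and $\mathrm{opt}$ is its minimum over all feasible timetables.

Except in Remark 4.4, all instances are feasible and have only free and fixed activities. We write $J=\ln T$ and $x_\pm=\max\{\pm x,0\}$. The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Complex inner products are linear in the first argument. As usual for semidefinite algorithms, we ignore the arbitrarily small additive error caused by finite precision.

## 4 sXPESP: A Semidefinite Model

### 4.1 Model Description

The time-expanded network has a node $v[t]$ for each event $v$ and time $t$, and an arc $(v[t],w[t'])$ for each feasible timing of an activity $(v,w)$. After averaging a solution over all $T$ time shifts, the value of an arc depends only on its slack. We therefore keep one slack distribution $\nu_\alpha$ per activity. With $\zeta=e^{2\pi i/T}$, the model sXPESP reads
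$$
\begin{aligned}
\min\quad&\frac1W\sum_{\alpha\in A}\omega_\alpha\sum_k k\,\nu_\alpha(k)\\
&\langle z^j_w,z^j_v\rangle=\sum_k\nu_\alpha(k)\,\zeta^{j(l_\alpha+k)}&&\forall\alpha=(v,w)\in A,\ 1\le j<T,\\
&z_v^j\in\mathbb C^n,\quad\|z^j_v\|=1&&\forall v\in V,\ 1\le j<T,\\
&\nu_\alpha\text{ is a probability distribution on }\{0,\dots,u_\alpha-l_\alpha\}&&\forall\alpha\in A.
\end{aligned}
$$
This is a semidefinite program with $T-1$ Hermitian matrices of order $n$. We denote its value by $\mathrm{sdp}$. A feasible timetable gives a solution with $z_v^j=\zeta^{j\pi_v}$, so $\mathrm{sdp}\le\mathrm{opt}$.

### 4.2 Comparison with the Time-Expanded Model

Put $z^0_v=1$ and $b_{v[t]}=\frac1T\bigoplus_{j=0}^{T-1}\zeta^{-jt}z_v^j$, viewed as a real vector. By Fourier inversion, the vectors of one event are orthogonal and have squared length $1/T$. Their sum is the same unit vector for all events. Moreover,
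$$\langle b_{w[t']},b_{v[t]}\rangle=\tfrac1T\,\nu_\alpha\big((t'-t-l_\alpha)\bmod T\big)\qquad\forall\alpha=(v,w)\in A.\tag{1}$$
Hence the arc variables of XPESP are inner products of node vectors. These conditions define the *basic semidefinite relaxation* of a constraint satisfaction problem with two variables per constraint.

### 4.3 Quality of the Bound

**Theorem 4.1.** There are absolute constants $C,c>0$ such that the following holds for all $T\ge2$, for feasible instances with only free and fixed activities.

1. A randomized algorithm, polynomial in $T$ and the input size, finds a feasible timetable with expected average slack at most $C\,\Phi_T(\mathrm{sdp})$.
2. For every $0<s\le T$, there is a directed cycle of free activities with $\mathrm{sdp}\le s$ and $\mathrm{opt}\ge c\,\Phi_T(s)$.
3. Assume the Unique Games Conjecture, and fix $T$ and $0<s\le T$ with $c\,\Phi_T(s)>s$. It is NP-hard to distinguish $\mathrm{opt}\le s$ from $\mathrm{opt}\ge c\,\Phi_T(s)$. This holds even for line networks with fixed driving and waiting times and free transfers and turnarounds.

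Part 3 also limits every dual bound that is computable in polynomial time for fixed $T$, including cXPESP and the split closure.

**Corollary 4.2.** For such instances with $l\ge1$ and $T\ge3$, the minimum weighted tension has a randomized $O(T\log\log T/\log T)$-approximation. Under the Unique Games Conjecture, approximation within some constant multiple of $T\log\log T/\log T$ is NP-hard for every sufficiently large fixed $T$.

*Proof.* Let $s=\mathrm{sdp}$. The optimum is at least $\omega^\top l+Ws\ge W(1+s)$, and the algorithm achieves $\omega^\top l+CW\Phi_T(s)$. Since $\Phi_T$ is increasing and concave, $\Phi_T(s)\le(1+s)\Phi_T(1)$. The ratio is thus at most $1+C\Phi_T(1)$.

The hard instances in Section 6.2 have $l\ge1$, with equality on all activities of positive weight. Taking $s=1$ gives hardness within $c\,\Phi_T(1)/2$. ∎

**Remark 4.3.** The constants are not optimized. We do not claim a numerical improvement for a period such as $T=60$.

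**Remark 4.4.** Part 1 does not extend to general bounds unless NP has randomized polynomial-time algorithms, even if the non-free activities form a matching. Let $3\mid T$ and take a graph. Create an event for each vertex, and for each edge a separate activity with bounds $[T/3,2T/3]$ and weight $0$. Join each end of this activity to the event of the corresponding vertex by two opposite free activities with lower bound $0$ and weight $1$.

A proper 3-coloring gives slack $0$. Conversely, every monochromatic edge of the coloring $\lfloor3\pi_v/T\rfloor$ causes slack at least $T$. It is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves a fixed positive fraction of edges monochromatic (Petrank, 1994). Hence it is NP-hard to distinguish $\mathrm{opt}=0$ from $\mathrm{opt}=\Omega(T)$.

## 5 Rounding sXPESP

We prove Theorem 4.1(1). A fixed activity forces $z^j_w=\zeta^{jl_\alpha}z_v^j$, so we may contract all fixed activities and assume that every activity is free.

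Each event draws random vectors and reads a time from their phases. If both ends of an activity draw the same vectors, their times differ by roughly the right amount. Otherwise the connection may be missed. We repair this by adding an offset that increases along almost every activity whose ends disagree.

### 5.1 Ordered Sampling

**Definition 5.1.** Two distributions $P,P'$ with almost everywhere positive densities $p,p'$ are *$\rho$-close* if $\|(1-p'/p)_+\|_6\le\rho$ under $P$ and $\|(1-p/p')_+\|_6\le\rho$ under $P'$.

The parameters $\rho$ add up under products of distributions, since $(1-xy)_+\le(1-x)_++(1-y)_+$ for $x,y\ge0$.

**Lemma 5.2.** Let $P_v$, $v\in V$, be distributions with almost everywhere positive densities $p_v$ with respect to a common measure, and let $\psi_v\in\mathbb R$. One can jointly draw integers $t_v$ and samples $g_v\sim P_v$ with the following property. Let $P_v,P_w$ be $\rho$-close and $\delta=\psi_w-\psi_v$. Call $(v,w)$ *backward* if $(t_v,g_v)\ne(t_w,g_w)$ and $t_w\le t_v$. Then

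- (a) $\Pr[\text{backward}]\lesssim\rho+\delta_-$;
- (b) $\Pr[\text{backward}]\lesssim\rho^3(1+\delta^{-2})$ if $\delta>0$;
- (c) $\Pr[t_w\le t_v]\lesssim\delta^{-3}$ if $\delta>0$;
- (d) $\mathbb E|t_w-t_v|\lesssim\rho+|\delta|$.

In particular, for $\psi\equiv0$ the two pairs differ with probability $O(\rho)$.

*Proof.* **Construction.** For each $t\in\mathbb Z$, take an independent Poisson process of points $(E_i,g_i)$. Its intensity is the product of Lebesgue measure on $(0,\infty)$ and the common measure. Event $v$ assigns to point $i$ the arrival time $a_i(v)=E_i/p_v(g_i)$. For fixed $v$, these times form a unit-rate Poisson process, and the $g_i$ are independent marks with law $P_v$. Within each process, define
$$m_i(v)=\Big(1-\frac{a_i(v)}{\min_{k\ne i}a_k(v)}\Big)_+.$$
This is positive only for the first arrival, for which it is uniform on $[0,1]$.

Give a point $i$ of process $t$ the weight $f_v(i)=m_i(v)^3\kappa_v(t)$, where $\kappa_v(t)=e^{-(t-\psi_v)^2/2}$. Let $Z_v$ be the total weight over all processes. Attach an independent standard exponential variable $F_i$ to every point. Event $v$ selects the point minimizing $F_i/f_v(i)$ and outputs its process index and its mark. The selection is independent of the marks seen by $v$, so $g_v\sim P_v$.

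Given the processes, $v$ selects $i$ with probability $f_v(i)/Z_v$. The 20 integers nearest to $\psi_v$ show that $Z_v$ is at least a constant times the cube of the maximum of 20 independent uniform variables. Therefore
$$\|1/Z_v\|_4\lesssim1,\qquad \Pr[t_v=t]\lesssim\kappa_v(t),\qquad\|t_v-\psi_v\|_3\lesssim1.\tag{2}$$
This proves (c), and also (d) for $|\delta|>1$.

**One process.** Number the points of process $t$ in their order of arrival for $v$, and put $Y_t=(m_1(v)-m_1(w))_+$. We claim that
$$\|Y_t\|_6\lesssim\rho.\tag{3}$$
Write $a_k=a_k(v)$, $q=p_w/p_v$ and $q_k=q(g_k)$, so that $a_k(w)=a_k/q_k$. For $0<x<1$, let $\tau(x)=P_v[q<1-x]$ and $\tau'(x)=P_w[1/q<1-x]$.

Suppose that $q_1\ge1-x$ and that $a_k/q_k\ge(1-x)a_2$ for all $k\ge2$. Then
$$Y_t\le\min\Big\{1,\frac{a_1/a_2}{(1-x)^2}\Big\}-\frac{a_1}{a_2}\le2x.$$
The expected number of $k\ge2$ violating the second condition is
$$P_v[(1-x)q>1]+\mathbb E[a_2]\cdot\mathbb E_{P_v}\big((1-x)q-1\big)_+\le3\tau'(x).$$
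Hence $\Pr[Y_t>2x]\le\tau(x)+3\tau'(x)$, and integration gives (3).

**Two selections.** Condition on the processes and write $\bar f_v=f_v/Z_v$. Let $i\ne i'$ satisfy $f_v(i),f_w(i')>0$, and put $a=F_i/\bar f_v(i)$ and $b=F_{i'}/\bar f_w(i')$. If $v$ selects $i$ and $w$ selects $i'$, then
$$r_1:=\bar f_v(i')/\bar f_w(i')\le b/a\le\bar f_v(i)/\bar f_w(i)=:r_2.$$
On this region, the density of $(a,b)$ jointly with these selections is
$$\bar f_v(i)\bar f_w(i')\exp\Big(-\sum_k\max\{a\bar f_v(k),b\bar f_w(k)\}\Big)\le\bar f_v(i)\bar f_w(i')\,e^{-(a+b)/2}.$$
The integral of $e^{-(a+b)/2}$ over the region is $4\big(\frac1{1+r_1}-\frac1{1+r_2}\big)_+\le4(1-r_1/r_2)_+$.

Let $i$ and $i'$ belong to the processes $t$ and $t'$. Put $X_t=Y_t/m_i(v)$, and define $Y'_{t'}$ and $X'_{t'}$ with $v$ and $w$ exchanged. For $x=\min\{1,3X_t+3X'_{t'}\}$, the definition of the weights gives $r_1/r_2\ge(1-x)e^{(t-t')\delta}$. The probability of the two selections is thus at most
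$$4\,\bar f_v(i)\bar f_w(i')\,\big(1-(1-x)e^{(t-t')\delta}\big)_+.\tag{4}$$
Note also that $f_v(i)X_t^p\le\kappa_v(t)Y_t^p$ for $p\in\{1,3\}$, and likewise for $w$.

**Proof of (b).** Let $\delta>0$. If $t'<t$, the last factor in (4) is at most $x$ and vanishes unless $x>1-e^{-\delta}$. If $t'=t$, then $i\ne i'$ forces $x=1$. In both cases, the factor is at most
$$x^3(1-e^{-\delta})^{-2}\lesssim(X_t^3+X_{t'}'^{\,3})(1+\delta^{-2}).$$
We sum (4) and use $\sum_{i'}\bar f_w(i')=1$. By (2), (3) and Cauchy–Schwarz, $\sum_t\kappa_v(t)\,\mathbb E[Y_t^3/Z_v]\lesssim\rho^3$. The term for $w$ is symmetric.

**Proof of (a) and (d).** The last factor in (4) is always at most $x+((t-t')\delta)_-$. By Hölder's inequality, distinct points in the processes $t$ and $t'$ are therefore selected with probability
$$\lesssim\kappa_v(t)\kappa_w(t')\big(\rho+((t-t')\delta)_-\big).$$
For $|\delta|\le1$, summing over $t'\le t$ gives (a), and summing with weights $|t-t'|$ gives (d). Finally, (a) is trivial for $\delta<-1$, and follows from (b) for $\delta>1$ because $\min\{1,\rho^3\}\le\rho$. ∎

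**Remark 5.3.** The procedure takes expected polynomial time if the $P_v$ can be sampled and their density ratios evaluated. With $\frac1n\sum_vP_v$ as the common measure, we have $p_v\le n$. Hence $O(n^2)$ points per process determine the first two arrivals of all events, in expectation. By (2), ignoring all $t$ at distance more than $d$ from every $\psi_v$ changes the outcome with probability $O(ne^{-d^2/2})$.

### 5.2 Clocks

Fix an optimal solution of sXPESP. For an activity $\alpha=(v,w)$, let $S\sim\nu_\alpha$ and $s_\alpha=\mathbb ES$. For $M>0$, define the *drift* and the *noise* of $\alpha$ at scale $M$ by
$$H(M)=\mathbb E\frac{SM}{S+M},\qquad h(M)=MH'(M)=\mathbb E\frac{S^2M}{(S+M)^2}.$$
The function $H$ is nondecreasing, and $0\le h\le H\le s_\alpha$.

A frequency $j$ has the *scale* $M=T/(2\pi j)$. For a *resolution* $R\ge1$ with $M\ge3R^2$, put $L=\lceil M/R^2\rceil$. Let $P_v^{M,R}$ have density $|\langle z_v^j,g\rangle|^{2L}/L!$ with respect to the standard complex Gaussian measure. The *clock* of $v$ at a vector $g$ is
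$$c_v^M(g)=M\arg\langle z_v^j,g\rangle\in\mathbb R/2\pi M\mathbb Z.$$

**Lemma 5.4.** Let $\alpha=(v,w)$ and $h=h(M)$. The distributions $P_v^{M,R}$ and $P_w^{M,R}$ are $O(\sqrt h/R)$-close. For $g\sim P_v^{M,R}$, there is a real error $\xi=\xi(g)$ with
$$c_w^M(g)-c_v^M(g)\equiv l_\alpha+H(M)+\xi\pmod{2\pi M},\qquad\|\xi\|_6\lesssim h+R\sqrt h.$$

*Proof.* We omit $j$ and write $H=H(M)$. For $x\ge0$ and $y=x/(1+x)$, we have $|e^{ix}-1-iy|\lesssim y^2$. With $x=S/M$, we get $\mathbb Ey=H/M$ and $(\mathbb Ey)^2\le\mathbb Ey^2=h/M$. It follows that $|\mathbb Ee^{iS/M}-e^{iH/M}|\lesssim h/M$. By the constraint of sXPESP,
$$e^{-i(l_\alpha+H)/M}z_w=(1+\gamma)z_v+z^\perp,$$
where $z^\perp\perp z_v$, $|\gamma|\lesssim h/M$ and $\|z^\perp\|^2\le2|\gamma|$.

Put $\chi=\gamma+\langle z^\perp,g\rangle/\langle z_v,g\rangle$. Under $P_v^{M,R}$, the numerator is Gaussian and independent of the denominator. The variable $|\langle z_v,g\rangle|^2$ has the Gamma distribution with shape $L+1$, so
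$$\mathbb E|\langle z_v,g\rangle|^{-6}=\frac1{L(L-1)(L-2)}.$$
Consequently $\|\chi\|_6\lesssim(h+R\sqrt h)/M$.

The error is $\xi=M\operatorname{Arg}(1+\chi)$, and $|\xi|\le\pi M|\chi|$. The density ratio is $|1+\chi|^{2L}$, and $(1-|1+\chi|^{2L})_+\le\min\{1,2L|\chi|\}$. Its 6-norm is $\lesssim\min\{1,h/R^2+\sqrt h/R\}\lesssim\sqrt h/R$. The same argument applies with $v$ and $w$ exchanged. ∎

The difference of two clocks does not involve $l_\alpha$, and it drifts forward along every activity. It will supply the numbers $\psi_v$ in Lemma 5.2.

For sufficiently large $T$, consider the scales whose frequencies are powers of two. Choose $M_1\in[T^{1/2},T^{3/4}]$ and $M_2\in[T^{1/4},T^{1/2})$ among them, uniformly and independently. For an activity $\alpha$, put
$$\Gamma=H(M_1)-H(M_2)\ge0,\qquad r^2=h(M_1)+h(M_2).$$

**Lemma 5.5.** We have
$$\mathbb E\,r^2\lesssim\frac{s_\alpha}{J},\qquad \mathbb E\,\frac{r^2}{\Gamma+1/J}\lesssim\frac{\ln(1+s_\alpha J)}{J}.$$

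*Proof.* Changing $M$ by a factor of at most 2 changes $h(M)$ by a factor of at most 2. Since $h=MH'$, we get $h(M_1)\lesssim H(M_1)-H(M_1/2)$ and $h(M_2)\lesssim H(2M_2)-H(M_2)$. Each scale has $\Omega(J)$ possible values, so the first bound follows by telescoping.

For fixed $M_2$, put $G(M)=H(M)-H(M_2)+1/J$. As $M_1/2\ge M_2$,
$$\sum_{M_1}\frac{h(M_1)}{G(M_1)}\lesssim\sum_{M_1}\ln\frac{G(M_1)}{G(M_1/2)}\le\ln(1+s_\alpha J).$$
The term $h(M_2)$ is treated in the same way, with $M_1$ fixed. ∎

### 5.3 The Algorithm

Let $s=\mathrm{sdp}$ and $\eta=\Phi_T(s)/T$. Fix a sufficiently small $\eta_0>0$ and a sufficiently large $T_0$. If $\eta\ge\eta_0$, any timetable suffices.

If $T\le T_0$, draw a real Gaussian vector $g$ and let $\pi_v$ maximize $\langle g,b_{v[t]}\rangle$ over $t$. By (1), for $t\ne t'$ the vectors $b_{v[t]}-b_{v[t']}$ and $b_{w[t+l_\alpha]}-b_{w[t'+l_\alpha]}$ enclose an angle $O(\sqrt{s_\alpha})$. Thus $\alpha$ has nonzero slack with probability $O(T^2\sqrt{s_\alpha})$. The expected average slack is $O(\sqrt s)=O(\Phi_T(s))$.

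From now on, assume $T>T_0$ and $\eta<\eta_0$. We use the following parameters:

- $B$ is the power of two with $(1+s)J\le B<2(1+s)J$.
- $\mu$ is the number of the form $T/2^i$ in $[B^2,2B^2)$, and $U=\lceil2\mu\rceil$.
- If $sJ>1$, then $K=\log_2B$ and $Q=\lceil\eta^{-2}\rceil$. Otherwise $K=0$.

Since $\ln B\le\ln(2J)+2\eta J$, we have $B\le T^{1/100}$. If $sJ>1$, then $\eta\ge(\ln2)/J$, and hence $K\ln Q\lesssim\ln^2J+J\eta\ln(1/\eta)$. By the choice of $\eta_0$ and $T_0$, in this case
$$UQ^K\le T^{2/3}\lesssim\eta T.\tag{5}$$

We write $\{x\}_m$ for $(x+\text{offset})\bmod m\in[0,m)$. Each use below has its own uniformly random offset, which is shared by all events and is integral when $m=Q$. If $x'-x\equiv\Delta\pmod m$, then $\{x'\}_m-\{x\}_m=\Delta$, except with probability at most $|\Delta|/m$. We call the exception a *wrap*.

Every application of Lemma 5.2 in the following steps uses fresh randomness.

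1. Choose $M_1$ and $M_2$ as above, and let $M_0=T/(2\pi)$. Draw samples $g_v^*\sim P_v^{M_0,B}$ by Lemma 5.2 with $\psi\equiv0$.
2. For the *levels* $k=K,\dots,0$, draw pairs $(t_v^k,g_v^k)$ by Lemma 5.2 for the distributions $P_v^{M_1,2^k}\otimes P_v^{M_2,2^k}$. Use $\psi^K\equiv0$ and, for $k<K$,
$$\psi_v^k=4^{-k}\big\{c_v^{M_1}(g_v^{k+1})-c_v^{M_2}(g_v^{k+1})\big\}_{2\pi M_2}.$$
Each clock reads its own component of the sample.
3. Draw $\vartheta$ uniformly from $[0,1)$ and define the *base timetable*
$$\pi_v^0=\Big\lfloor\vartheta+c_v^{M_0}(g_v^*)+\big\{c_v^{M_1}(g_v^0)-c_v^{M_0}(g_v^*)\big\}_\mu\Big\rfloor\bmod T.$$
4. Output
$$\pi_v=\pi_v^0+U\sum_{k=0}^{K-1}Q^k\{t_v^k\}_Q\bmod T.$$

These expressions are well defined, because each of $\mu$, $2\pi M_2$, $2\pi M_1$, $T$ divides the next. By Remark 5.3, the algorithm is polynomial in $T$ and the input size.

### 5.4 Analysis

Activities with $s_\alpha>B$ carry at most a fraction $s/B\lesssim\eta$ of the weight, so they contribute $O(\eta T)$. Fix $\alpha=(v,w)$ with $s_\alpha\le B$, and put $\varepsilon=\sqrt{s_\alpha}/B$. The weighted average of $\varepsilon$ is at most $\sqrt s/B\lesssim\eta$.

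Condition on $M_1$ and $M_2$. Using the errors of Lemma 5.4 at the samples of $v$, define

- $\Delta_0=H(M_0)+\xi$ for the $M_0$-clock at $g_v^*$;
- $\Delta_1=H(M_1)+\xi$ for the $M_1$-clock at $g_v^0$;
- $\delta_k=4^{-k}\Gamma+N_k$ for $k<K$, where $4^kN_k$ is the error of the $M_1$-clock minus that of the $M_2$-clock at $g_v^{k+1}$.

These variables are defined whether or not $w$ draws the same samples. We can therefore use their moments without conditioning on agreement. In particular, $\Delta_0$, $\Delta_1$ and $4^k\delta_k$ all have first absolute moment $O(B^2\varepsilon)$.

We call the following events *exceptional*:

- $g_v^*\ne g_w^*$, or $|\Delta_0|>\mu$;
- a wrap occurs in Step 2 or 3 although the samples used there agree at $v$ and $w$.

Their total probability is $\lesssim\varepsilon+B^2\varepsilon/\mu+KB^2\varepsilon/M_2\lesssim\varepsilon$. If none occurs, then $\pi_w^0-\pi_v^0-l_\alpha$ is congruent modulo $T$ to an integer $y$ such that
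$$|y|\le U,\qquad\text{and}\qquad y=\lfloor\theta+\Delta_1\rfloor\ \text{ if }g_v^0=g_w^0.\tag{6}$$
Here $\theta$ is the fractional part discarded at $v$ in Step 3. It is uniform and independent of $\Delta_1$. Thus $\lfloor\theta+\Delta_1\rfloor$ is negative with probability at most $\mathbb E(\Delta_1)_-$, and its positive part has mean $\mathbb E(\Delta_1)_+$.

**The case $sJ\le1$.** Here $K=0$, and $g_v^0\ne g_w^0$ has probability $O(r)$. Also $\min\{1,\mathbb E(\Delta_1)_-\}\lesssim r$. By (6), the expected slack of $\alpha$ is
$$\lesssim T(\varepsilon+r)+s_\alpha+\sqrt{s_\alpha}.$$
By Lemma 5.5 and Jensen's inequality, the expected average slack is $\lesssim T(\eta+\sqrt{s/J})\lesssim\eta T$.

**The case $sJ>1$.** Call a level $k<K$ *active* if the pairs of $v$ and $w$ agree on all higher levels and $\psi^k$ does not wrap. On an active level, $\psi_w^k-\psi_v^k=\delta_k$, and Lemma 5.2 applies conditionally on the earlier choices.

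We say that $\alpha$ *succeeds* if no exceptional event occurs and one of the following holds:

- some active level has $t_w^k>t_v^k$, and its digit $\{t^k\}_Q$ does not wrap;
- the pairs agree on all levels, and $y\ge0$.

In the first case, the offset in Step 4 increases from $v$ to $w$ by at least $U\big(Q^k-\sum_{i<k}(Q-1)Q^i\big)=U$. By (6), a successful activity therefore has slack at most $UQ^K$ in both cases.

**Lemma 5.6.** Given $M_1$ and $M_2$, the activity fails with probability
$$\lesssim\varepsilon+\eta+\frac{r^2}{\Gamma+1/J}.$$

*Proof.* The pairs at level $K$ differ with probability $\lesssim r/B\lesssim\varepsilon$. It remains to consider the lower levels.

*Small drift: $\Gamma\le1/J$.* We may assume $r\le1$. Put $\rho_k=2^{-k}r$. By Lemma 5.4, the distributions at level $k$ are $O(\rho_k)$-close, and $\|N_k\|_6\lesssim\rho_k$. By Lemma 5.2(a) and (d), level $k$ is active and has a backward pair or a digit wrap with probability $\lesssim\rho_k+4^{-k}\Gamma$. Further, $\mathbb E(\Delta_1)_-\lesssim r$. The total is $\lesssim r+\Gamma\lesssim r^2J+1/J$, which proves the claim because $1/J\lesssim\eta$.

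*Large drift: $\Gamma>1/J$.* Put
$$\tilde r^2=r^2+\eta\Gamma,\qquad D=\Gamma/\tilde r^2\le1/\eta,\qquad\rho_k=2^{-k}\tilde r.$$
It suffices to prove the bound $O(1/D)$, so assume $D\ge1$. Let $k^*$ be the least $k\ge0$ with $\rho_k\le D^{-1/3}$. Then $k^*<K$, since $\tilde r^2\le\Gamma\le B$ gives $D\rho_{K-1}^3=8\tilde r\Gamma/B^3\le1$.

For $k^*\le k<K$, the distributions are $O(\rho_k)$-close, and
$$\delta_k=D\rho_k^2+N_k,\qquad\|N_k\|_6\lesssim\rho_k.$$
By Lemma 5.2(a), level $k$ is active and backward with probability $O(\rho_k)$. For a second bound, use (b) when $|N_k|\le D\rho_k^2/2$ and (a) otherwise. Up to a constant, this gives
$$\rho_k^3+\frac1{D^2\rho_k}+\frac{\mathbb E[(\rho_k+|N_k|)N_k^2]}{D^2\rho_k^4}\lesssim\rho_k^3+\frac1{D^2\rho_k}.$$
The $\rho_k$ form a geometric sequence bounded by $D^{-1/3}$. Hence one of these levels is active and backward with probability
$$\lesssim\sum_{k\ge k^*}\Big(\rho_k^3+\min\Big\{\rho_k,\frac1{D^2\rho_k}\Big\}\Big)\lesssim\frac1D.$$
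By (d), one of them is active and has a digit wrap with probability
$$\lesssim\frac1Q\sum_{k\ge k^*}(\rho_k+D\rho_k^2)\lesssim\frac{D^{1/3}}Q\le\frac1D.$$

Apart from these events, $\alpha$ can only fail if the pairs agree on all levels $k\ge k^*$.

If $k^*>0$, then $\rho_{k^*}>D^{-1/3}/2$. By (c) and Markov's inequality for $N_{k^*}$, level $k^*$ is active with equal pairs with probability
$$\lesssim(D\rho_{k^*}^2)^{-3}+(D\rho_{k^*})^{-2}\lesssim1/D.$$

If $k^*=0$, failure requires $y<0$. Here $\tilde r\le1$, and $\Delta_1\ge\Gamma+\xi$ with $\|\xi\|_2\lesssim\tilde r$. Therefore $\mathbb E(\Delta_1)_-\le\mathbb E\xi^2/\Gamma\lesssim1/D$. ∎

A failed activity has slack less than $T$. By (5), Lemmas 5.5 and 5.6, and Jensen's inequality, the expected average slack is
$$\lesssim T\Big(\eta+\frac{\ln(1+sJ)}J\Big)\le3\eta T.$$
This completes the proof of Theorem 4.1(1). ∎

## 6 Lower Bounds

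### 6.1 A Single Cycle

Consider a directed cycle with events $0,\dots,m-1$ and $m$ free activities of weight 1. The activity $(m-1,0)$ has lower bound 1, and all others have lower bound 0. The total slack of any timetable is congruent to $-1$, so $\mathrm{opt}=(T-1)/m$.

**Lemma 6.1.** For $m\ge360$, this instance has $\mathrm{sdp}\le360\,J\,T^{180/m}/m^2$.

*Proof.* Put $\beta=180/m\le1/2$ and $a=120/m^2$. For $1\le k\le T$, let $X_k$ be independent Poisson variables with means $ak^{\beta-2}$. Give every activity the distribution of $S=(\sum_kkX_k)\bmod T$. Then
$$\mathbb ES\le a\sum_{k\le T}k^{\beta-1}\le3aJT^\beta,$$
which is the claimed value.

It remains to find the vectors. By conjugation, it suffices to treat frequencies with $\theta=2\pi j/T\le\pi$. We have $\mathbb Ee^{i\theta S}=e^{-x+iy}$, where
$$x=a\sum_{k\le T}k^{\beta-2}(1-\cos k\theta),\qquad y=a\sum_{k\le T}k^{\beta-2}\sin k\theta.$$
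Let $d=\lfloor\pi/\theta\rfloor$, so that $\pi/(2\theta)\le d\le T$. Using $1-\cos t\ge2t^2/\pi^2$ on $[0,\pi]$, and splitting the second sum at $d$, we obtain
$$x\ge\frac{2a\theta^2}{\pi^2}\cdot\frac{d^{1+\beta}}{1+\beta}\ge\frac{a\theta^{1-\beta}}5,$$
$$|y|\le a\Big(\frac{\theta d^\beta}\beta+\frac{d^{\beta-1}}{1-\beta}\Big)\le\frac{3a\theta^{1-\beta}}\beta=\frac{am\theta^{1-\beta}}{60}.$$
Also $\theta/m\le2\theta^{1-\beta}/m=am\theta^{1-\beta}/60$. Together,
$$|y+\theta/m|\le xm/6\le x\cot(\pi/m).\tag{7}$$

Let $\Pi$ be the convex hull of the $m$-th roots of unity. For $\tau\ge0$, it contains $\exp(\tau(e^{\pm2\pi i/m}-1))$, which is a Poisson average of such roots. It also contains 0. Hence it contains every $e^{-x+iy'}$ with $|y'|\le x\cot(\pi/m)$.

By (7), $e^{i\theta/m}\,\mathbb Ee^{i\theta S}\in\Pi$. There is thus a probability vector $(q_\lambda)$ on the solutions of $\lambda^m=e^{-i\theta}$ with $\sum_\lambda q_\lambda\lambda=\mathbb Ee^{i\theta S}$. The unit vectors $z_v^j=(\sqrt{q_\lambda}\,\lambda^v)_\lambda$ satisfy
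$$\langle z_{v+1}^j,z_v^j\rangle=\mathbb Ee^{i\theta S}\quad(0\le v<m-1),\qquad\langle z_0^j,z_{m-1}^j\rangle=\mathbb Ee^{i\theta(1+S)}.$$
These are the constraints of sXPESP. ∎

*Proof of Theorem 4.1(2).* Let $\sigma=\sqrt{sJ}$ and $\eta=\ln(1+\sigma)/J$. Since $s\le T$, we have $\eta\le2$. Take $m=\lceil720/\eta\rceil\ge360$. Then $T^{180/m}\le1+\sigma$. Lemma 6.1 and the inequality $(1+\sigma)\ln^2(1+\sigma)\le\sigma^2$ give
$$\mathrm{sdp}\le\frac{s}{1440},\qquad\mathrm{opt}=\frac{T-1}m\ge\frac{\Phi_T(s)}{1444}.\tag{8}$$
∎

### 6.2 Hardness on Line Networks

Cycle variables as in cXPESP solve the instance above exactly. The following theorem shows that its gap nevertheless reappears, on larger networks, for every polynomial-time method. We state the special case we need in minimization form.

**Theorem 6.2 (Raghavendra, 2008).** Fix a finite domain and a finite family of cost functions of two variables. An instance asks to minimize a weighted average of such costs. Suppose that some instance has basic semidefinite value at most $a$ and optimum at least $b$. Under the Unique Games Conjecture, for every $\gamma>0$ with $a+\gamma<b-\gamma$, it is NP-hard to distinguish instances with optimum at most $a+\gamma$ from instances with optimum at least $b-\gamma$.

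*Proof of Theorem 4.1(3).* Apply Theorem 6.2 to the domain $\mathbb Z/T\mathbb Z$ and the costs $(\pi_w-\pi_v-l)\bmod T$. By Section 4.2 and (8), it is NP-hard to distinguish $\mathrm{opt}\le s$ from $\mathrm{opt}\ge\Phi_T(s)/3000$ for instances with free activities.

Subdivide every activity into two free activities, both with the original weight, and with lower bounds $l_\alpha$ and $0$. This removes loops, preserves the minimum weighted slack, and halves $\mathrm{opt}$. We may therefore take $c=1/6000$.

It remains to realize the instance as a line network. Create a line $L_v$ for each event $v$ and a station for each activity. The line $L_v$ runs between two terminals of its own and visits the stations of the activities incident to $v$. Waiting times are fixed to 1. Transfers and turnarounds are free with lower bound 1.

Fix the driving times in $\{1,\dots,T\}$ so that, if $L_v$ starts its forward trip at time $\pi_v$, then modulo $T$

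- it arrives at the station of each activity $\alpha$ leaving $v$ at time $\pi_v+l_\alpha-1$;
- it departs from the station of each activity entering $v$ at time $\pi_v$.

At the station of $\alpha=(v,w)$, the transfer between the forward trips of $L_v$ and $L_w$ has slack $(\pi_w-\pi_v-l_\alpha)\bmod T$. Give it weight $\omega_\alpha$, and give all remaining activities weight 0. Since turnarounds are free, every choice of starting times extends to a feasible timetable. The optimum is therefore unchanged. ∎

## 7 Conclusions

For PESP with free and fixed activities, we determined the worst-case quality of the time-expanded semidefinite relaxation up to constant factors, for all periods and all values of the bound. Under the Unique Games Conjecture, no polynomial-time formulation has a substantially better size-independent guarantee, unless P = NP. Time expansion and the shift symmetry thus lead to an asymptotically optimal dual bound once positive semidefiniteness is added.

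The lower bound rests on fractional solutions whose slack is spread over all time scales. It would be useful to know whether such solutions occur on benchmark instances, and how much is gained there by combining the cycle variables of cXPESP with a few Fourier blocks of sXPESP. Our rounding assumes fixed activity weights and does not cover integrated passenger routing.

## References

- O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.
- A. S. Bandeira, M. Charikar, A. Singer, and A. Zhu. Multireference alignment using semidefinite programming. *ITCS*, 2014.
- K. L. Chang and A. Newman. Rounding semidefinite programs for large-domain problems via Brownian motion. arXiv:1812.03572, 2018.
- M. Charikar, K. Makarychev, and Y. Makarychev. Near-optimal algorithms for unique games. *STOC*, 2006.
- M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM* 42, 1995.
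- V. Guruswami, J. Håstad, R. Manokaran, P. Raghavendra, and M. Charikar. Beating the random ordering is hard: every ordering CSP is approximation resistant. *SIAM Journal on Computing* 40, 2011.
- S. Khot. On the power of unique 2-prover 1-round games. *STOC*, 2002.
- S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing* 37, 2007.
- M. Kinder. *Models for periodic timetabling*. Thesis, TU Berlin, 2008.
- J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM* 49, 2002.
- C. Liebchen. *Periodic timetable optimization in public transport*. PhD thesis, TU Berlin, 2006.
- N. Lindner and C. Liebchen. Determining all integer vertices of the PESP polytope by flipping arcs. *ATMOS*, 2020.
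- N. Lindner and B. Masing. On the split closure of the periodic timetabling polytope, 2025. Preprint arXiv:2306.02746.
- K. Makarychev and A. Newman. Complex semidefinite programming revisited and the assembly of circular genomes. *Innovations in Computer Science*, 2011.
- M. A. Odijk. Construction of periodic timetables, part 1: a cutting plane algorithm. Technical report, TU Delft, 1994.
- OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.
- E. Petrank. The hardness of approximation: gap location. *Computational Complexity* 4, 1994.
- P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.
- P. Raghavendra and D. Steurer. How to round any CSP. *FOCS*, 2009.
- S. Riedmüller and N. Lindner. Column generation for periodic timetabling. arXiv preprint, October 2025.
- P. Serafini and W. Ukovich. A mathematical model for periodic scheduling problems. *SIAM Journal on Discrete Mathematics* 2, 1989.
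- L. G. Valiant. Graph-theoretic arguments in low-level complexity. *MFCS*, 1977.
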